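# Covert Timing on Renewal Packet Channels: Capacity and a Three-Halves Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Alice relays $N$ packets of a renewal stream and may only delay them. She sends a message to Bob, who shares a key with her and sees the stream after a stable single-server queue. The warden Willie sees her release times exactly, and his two error probabilities must sum to at least $1-\epsilon$. Soltani, Goeckel, Towsley, and Houmansadr obtained order $\epsilon^2N$ nats for smooth inter-arrival densities and a sufficiently fast exponential server.

We treat every non-constant inter-arrival law with finite mean and every service law with finite differential entropy. Fix a decoding error probability $\zeta\in(0,1)$ and keep $\epsilon+\zeta$ bounded away from one. If $\epsilon\sqrt N\to\infty$, the optimal throughput is $CN+o(N)$, where $C$ is the entropy rate of the inter-departure times minus the entropy of a service time. The constant $C$ is positive at every stable load. For inter-arrival times of finite variance, $\epsilon\sqrt N\to\infty$ is also necessary for attaining $C$. Suppose in addition that they have a density, and that the service density satisfies a one-sided condition met by all phase-type laws. Then the optimal throughput is $\Theta(\min\{N,\epsilon N^{3/2}\})$ whenever $\epsilon N^{3/2}\to\infty$, and it is bounded whenever $\epsilon N^{3/2}$ is bounded.

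## I. Introduction

Encryption hides what is said, but not that something is being said. Covert communication asks for the second kind of protection. On Gaussian channels it is governed by a square root law [1].

Soltani, Goeckel, Towsley, and Houmansadr studied this question on packet channels, first for Poisson traffic [2] and then for renewal traffic [3]. The latter paper has two main results. If Willie cannot authenticate packets, Alice can insert order $\sqrt N$ of her own. If he can, she can still send order $N$ bits by retiming the packets of the overt sender Jack [3, Theorem 5]. The insertion result was developed further in [4]. This paper improves the timing result.

The timing theorem of [3] has four limitations:

- It needs a smooth inter-arrival density and an exponential server.
- It gives no rate near full load unless the traffic is Poisson.
- It spends all but an $O(\epsilon^2)$ fraction of the stream on filling Alice's buffer.
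- It has no converse.

The later work on flow fingerprinting [5] retains the long buffering phase. Mukherjee and Ulukus [6] attain the Anantharam–Verdú capacity [7] covertly for Poisson traffic, but their transmitter creates its own packets and never has to wait for one.

In Theorem 1 we find the covert capacity for any non-constant renewal traffic with finite mean and any service law with finite entropy, with a strong converse. Alice acquires a small delay and then rearranges Jack's own inter-packet gaps within short blocks. This neither changes their distribution nor uses up her delay. For finite-variance traffic, the theorem also shows that capacity is attainable exactly when $\epsilon\sqrt N\to\infty$.

In Theorem 2 we find the order of the throughput below that threshold, for traffic with a density and finite variance and for service laws that include all phase-type laws. The order is $\epsilon N^{3/2}$. Its proof uses a second scheme, which has no buffering phase and delays no packet by more than a constant. In Theorem 3 we show that the capacity is always positive, and we evaluate it for exponential servers.

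Several ingredients come from earlier work. Permuting a covertext to preserve its law is standard in steganography [8], [9]. Ezzeddine and Moulin [10] preserve packet statistics by embedding through a queue. Our second scheme shares this idea, which rests on reversibility as in Burke's theorem [11], and it uses a Bernoulli part decomposition [12]. Mismatched decoding for queues appears in [13]. The queue likelihood is that of [7], our converses follow the information-spectrum method [14], and Theorem 3 uses Birch's entropy bounds [15].

Section II gives the model, and Section III reviews the result of [3]. Section IV contains the constructions and converses. Sections V and VI give the discussion and conclusion.

## II. System Model, Definitions, and Metrics

### A. System Model

We use Scenario 2 of [3], with more general traffic and service.

1. Jack's packet $0$ passes at time $0$, and packet $i$ reaches Alice at $\tau_i=X_1+\dots+X_i$. The gaps $X_i$ are i.i.d. with a law $P$ on $(0,\infty)$ that has mean $1/\lambda$ and is not a point mass.
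2. Alice has a uniform message $J\in\{1,\dots,M\}$, a key $K$ shared with Bob, and private randomness. These are independent of one another and of Jack's stream.
3. Alice releases the packets in order at times $t_i\ge\tau_i$, with $t_0=0$. Her decisions at time $t$ may depend on Jack's stream only up to time $t$. Put $A_i=t_i-t_{i-1}$.
4. Willie knows the scheme but not $K$, and observes $A^N=(A_1,\dots,A_N)$. Under $H_0$ Alice is inactive and $A_i=X_i$. Under $H_1$ she uses the scheme.
5. The packets then enter a FIFO queue with i.i.d. service times $S_i$. These have density $f$, mean $1/\mu<1/\lambda$, and finite differential entropy $h(S)$. Bob observes the departure times $d_0,\dots,d_N$.

With sojourn times $T_i=d_i-t_i$ and inter-departure times $D_i=d_i-d_{i-1}$, the queue obeys

$$T_i=(T_{i-1}-A_i)^++S_i,\qquad D_i=(A_i-T_{i-1})^++S_i .$$

The queue starts in equilibrium, meaning that $T_0$ has the stationary law for Jack's traffic. The variables $T_0,S_1,S_2,\dots$ are independent of one another and of everything Alice knows.

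### B. Definitions

Logarithms are natural, $\mathcal D$ denotes relative entropy, and $e_\lambda$ is the exponential law of rate $\lambda$. We write "w.h.p." for "with probability tending to one."

Under $H_0$ the sequence $(X_i,S_i,T_i,D_i)$ is stationary and ergodic, by Loynes' construction [16]. Since $D_1+\dots+D_n=\tau_n+T_n-T_0$, we have $\mathbb ED_1=1/\lambda$. Therefore

$$\mathbb E(X_1-T_0)^+=1/\lambda-1/\mu>0. \tag{1}$$

Under $H_0$, the entropies $h(D_n\mid D^{n-1})$ are nonincreasing and lie between $h(S)$ and $1-\log\lambda$. Define

$$C=\lim_{n\to\infty}h(D_n\mid D^{n-1})-h(S). \tag{2}$$

Let $Q_n$ be the density of $D^n$ under $H_0$. Barron's theorem [17] states that, for a stationary ergodic process with densities $Q_n$ and finite entropy rate, $-\frac1n\log Q_n(D^n)$ converges almost surely to that rate. Together with the law of large numbers it gives

$$\frac1n\log\frac{\prod_{i=1}^nf(S_i)}{Q_n(D^n)}\to C\quad\text{almost surely under }H_0. \tag{3}$$

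For a density $g$ on $\mathbb R$ and $u,y\in\mathbb R^n$, put

$$W_g(y\mid u)=\prod_{i=1}^n g\big(y_i-(u_i-y_1-\dots-y_{i-1})^+\big).$$

This is a probability density in $y$, as one sees by integrating out $y_n,\dots,y_1$ in turn. Let $U_i=t_i-T_0$. Given $T_0$ and everything Alice knows, $D^n$ has density $W_f(\cdot\mid U)$, and $W_f(D^n\mid U)=\prod_i f(S_i)$.

### C. Metrics

A scheme is *$\epsilon$-covert* if $\mathbb P_{FA}+\mathbb P_{MD}\ge1-\epsilon$ for every test. Equivalently, the law of $A^N$ is within total variation distance $\epsilon$ of $P^N$. We will use the following consequence often.

**Transfer principle.** For an $\epsilon$-covert scheme, the probabilities under $H_0$ and $H_1$ of any event determined by $(T_0,A^N,S^N)$ differ by at most $\epsilon$.

A scheme is *$\zeta$-reliable* if Bob's estimate $\hat J$ satisfies $\mathbb P(\hat J\ne J)\le\zeta$. The throughput $N_b(\epsilon,\zeta)$ is the supremum of $\log M$ over all $\epsilon$-covert, $\zeta$-reliable schemes on $N$ packets.

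## III. The Two-Phase Scheme

The scheme of [3] slows down the first $\psi N$ packets. It then releases the rest according to a secret codeword that is independent of Jack's stream. Assume exponential service and certain regularity conditions on the density of $P$. The throughput given in [3, Lemma 2 and Theorem 5] is then

$$(1-\psi)\Big[\log\frac\mu\lambda-\mathcal D(P\|e_\lambda)\Big]N,\qquad 1-\psi=\Big[1+\Big(\frac{2\operatorname{erf}^{-1}(1-\zeta)}{\epsilon}\Big)^2\Big]^{-1}, \tag{4}$$

provided the first bracket is positive. As the authors note, their buffer analysis uses a random-walk approximation. We do not rely on it.

Both factors in (4) can be small. For $\epsilon=0.1$ and $\zeta=0.01$, the factor $1-\psi$ is below $10^{-3}$. For Rayleigh gaps, $\mathcal D(P\|e_\lambda)\approx0.284$, so (4) gives nothing at loads $\lambda/\mu$ above about $0.753$.

## IV. General Renewal Channels

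### A. Covert Capacity

Our first scheme reproduces a codeword only approximately, and the errors in the release times accumulate. Lemma 1 supplies a decoding metric that tolerates this drift.

**Lemma 1.** For every $\gamma>0$ there exist a constant $\eta>0$, positive probability densities $q_n(\cdot\mid c)$ on $\mathbb R^n$ indexed by $c\in\mathbb R^n$, and events $\mathcal S_n$ with the following properties. The event $\mathcal S_n$ depends only on $S^n$, and $\mathbb P(\mathcal S_n)\to1$. On $\mathcal S_n$,

$$T_0+\sum_{i=1}^n|A_i-c_i|\le\eta n\quad\Longrightarrow\quad q_n(D^n\mid c)\ge e^{-\gamma n}\prod_{i=1}^nf(S_i).$$

**Proof.** There is a positive density $g$ on $\mathbb R$ such that $\log g$ is Lipschitz, say with constant $\ell>0$, and

$$\mathbb E\log g(S)\ge\mathbb E\log f(S)-\gamma/5. \tag{5}$$

This is proved in the Appendix. Let $\mathcal S_n$ be the event $\sum_i\log g(S_i)\ge\sum_i\log f(S_i)-2\gamma n/5$. Its probability tends to one.

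Put $\delta=\gamma/(5\ell)$. Choose $r\in(0,1)$ with $\log\frac{1+r}{1-r}\le\gamma/5$, and then $\eta>0$ with $(\eta/\delta)\log(1/r)\le\gamma/5$. With $k_0=0$, define a probability mass function on $\mathbb Z^n$ by

$$w(k)=\prod_{i=1}^n\frac{1-r}{1+r}\,r^{|k_i-k_{i-1}|}.$$

Set

$$q_n(y\mid c)=\sum_{k\in\mathbb Z^n}w(k)\,W_g\big(y\mid(c_1+\dots+c_i+\delta k_i)_{i\le n}\big).$$

Suppose the left side of the implication holds. Let $v_0=0$ and $v_i=U_i-(c_1+\dots+c_i)$, so that $\sum_i|v_i-v_{i-1}|\le\eta n$. For $\omega\in[0,1)$ put $k_i=\lfloor v_i/\delta+\omega\rfloor$. Then $k_0=0$ and $|v_i-\delta k_i|\le\delta$.

The average of $|k_i-k_{i-1}|$ over $\omega$ equals $|v_i-v_{i-1}|/\delta$. Hence some $\omega$ gives $\sum_i|k_i-k_{i-1}|\le\eta n/\delta$, and for this $k$ we have $w(k)\ge e^{-2\gamma n/5}$.

In the corresponding term of $q_n(D^n\mid c)$, the $i$th argument of $g$ is within $\delta$ of $S_i$. Thus

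$$\log q_n(D^n\mid c)\ge-\frac{3\gamma n}{5}+\sum_i\log g(S_i),$$

which proves the claim on $\mathcal S_n$. ∎

All of our converses follow from the next inequality.

**Lemma 2.** Let $v\ge0$ be a function on $\mathbb R^N$ that may also depend, measurably, on $(T_0,\tau^N)$. Every scheme satisfies

$$\mathbb P\big(\hat J=J,\ W_f(D^N\mid U)\le v(D^N)\big)\le\frac1M\,\mathbb E\int v(y)\,dy.$$

**Proof.** Condition on everything except the service times. This shows that the left side is at most $\mathbb E\int v(y)\mathbf 1\{\hat J(T_0,y,K)=J\}\,dy$. Now use that $J$ is uniform and independent of $(T_0,\tau^N,K)$. ∎

Since Alice can move packets only later, covertness limits her total delay.

**Lemma 3.** If $P$ has variance $\sigma^2<\infty$, then every $\epsilon$-covert scheme satisfies, for each $\xi\in(0,1)$,

$$\mathbb P\Big(\sum_{i=1}^N(t_i-\tau_i)>2\sigma\xi^{-3/2}\epsilon N^{3/2}\Big)\le3\xi+\epsilon.$$

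**Proof.** Put $V=\sum_i\tau_i$ and $V'=\sum_it_i\ge V$. Let $b=\sigma N^{3/2}\xi^{-1/2}$ and $\mathcal I=[\mathbb EV-b,\mathbb EV+b]$. Since $\operatorname{Var}V\le\sigma^2N^3$, we have $\mathbb P(V\notin\mathcal I)\le\xi$. Covertness then gives $\mathbb P(V'\notin\mathcal I)\le\xi+\epsilon$.

Let $\chi$ be the projection onto $\mathcal I$. The variable $\chi(V')-\chi(V)$ is nonnegative, and by covertness its mean is at most $2b\epsilon$. It therefore exceeds $2b\epsilon/\xi$ with probability at most $\xi$. It equals $V'-V$ whenever both $V$ and $V'$ lie in $\mathcal I$. ∎

**Theorem 1.** In the model of Section II, fix $\zeta\in(0,1)$ and let $\limsup\epsilon_N<1-\zeta$.

(a) If $\epsilon_N\sqrt N\to\infty$, then
$$\lim_{N\to\infty}\frac{N_b(\epsilon_N,\zeta)}N=C.$$
Each rate below $C$ is attained with vanishing decoding error and a key of $O(N)$ bits.

(b) If $P$ has finite variance, there is $\kappa=\kappa(P,f,\zeta)>0$ with the following property. For every $\nu\geq0$, along any sequence of $N$ on which $\epsilon_N\le\nu/\sqrt N$,
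$$\limsup\frac{N_b(\epsilon_N,\zeta)}N\le C-\frac{\kappa}{(1+\nu)^2}.$$

**Proof.** *(Achievability)*

**Construction:** Fix $\psi\in(0,1)$ and $0<\gamma<C/5$. (Theorem 3(a), whose proof is independent of this one, shows that $C>0$.) Take $\eta$ from Lemma 1.

For a block of $L$ of Jack's gaps, let $X_{(1)}\le\dots\le X_{(L)}$ be the order statistics, $m_j=\mathbb EX_{(j)}$ their means, and $\Sigma$ their sum. Choose $L$, and then $\Delta$, so large that

$$\mathbb E\Big[\sum_{j=1}^L|X_{(j)}-m_j|+(\Sigma+L/\lambda)\mathbf 1\{\Sigma>\Delta\}\Big]\le\frac{\eta L}2. \tag{6}$$

The Appendix shows that this is possible. Put

$$n=L\lfloor(1-\psi)N/L\rfloor,\qquad s=N-n,\qquad M=\lfloor e^{n(C-5\gamma)}\rfloor,\qquad\theta=\frac{\min\{\epsilon_N,N^{-1/4}\}}{\sqrt N}.$$

Let $G$ be the group of $(n/L)$-tuples of permutations of $\{1,\dots,L\}$. Draw a public codebook $\rho(1),\dots,\rho(M)$ independently and uniformly from $G$. The key $K$ is uniform on $G$, so its length is at most $N\log L$ nats. Message $j$ has codeword $K\rho(j)$.

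Replace each permutation $\pi$ in this codeword by $(m_{\pi(1)},\dots,m_{\pi(L)})$. This gives a vector $c(j)\in\mathbb R^n$ of nominal gaps.

*Phase 1.* For each $i\le s$, with probability $\theta$ Alice draws a fresh $X_i'\sim P$ and sets $A_i=\max\{X_i,X_i'\}$. Otherwise she sets $A_i=X_i$. This is causal, because $t_{i-1}+X_i\ge\tau_i$.

*Phase 2.* If $t_s-\tau_s<\Delta$, Alice leaves all remaining gaps unchanged. Otherwise she processes them in blocks of $L$. Let $\pi$ be the permutation that her codeword assigns to a block. If the block has $\Sigma\le\Delta$, she emits the gaps $X_{(\pi(1))},\dots,X_{(\pi(L))}$. If $\Sigma>\Delta$, she emits them unchanged.

In either case her delay at the end of the block equals her delay at its start, so it is at least $\Delta$ at every block boundary. Thus, when she releases the packet preceding a block, she already knows whether $\Sigma\le\Delta$. If so, she holds all $L$ packets of the block. Phase 2 is therefore causal.

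*Decoding.* Let $Y=(D_{s+1},\dots,D_N)$, and let $\bar q$ be the average of $q_n(\cdot\mid c)$ over a uniform codeword in $G$. Bob outputs the unique $j$, if there is one, such that

$$q_n(Y\mid c(j))>Me^{\gamma n}\bar q(Y). \tag{7}$$

*Analysis:* (*Covertness*) Fix the message and the public codebook. In Phase 1 the gaps are i.i.d. with a law $P'$. The law of $\max\{X_i,X_i'\}$ is at most $2P$, so $|dP'/dP-1|\le\theta$. Hence $\mathcal D(P'\|P)\le\theta^2$.

In Phase 2 the permutations are independent and uniform. The event $\{\Sigma\le\Delta\}$ is symmetric in the gaps of its block. By exchangeability, the Phase 2 output has law exactly $P^n$ conditionally on Phase 1.

Pinsker's inequality now bounds the total variation distance by $\theta\sqrt N\le\min\{\epsilon_N,N^{-1/4}\}$. In particular, the transfer principle applies with a vanishing error.

(*Reliability*) Average over the public codebook, so that the codewords are i.i.d. and uniform. A wrong codeword is independent of $Y$. By Markov's inequality it satisfies (7) with probability at most $e^{-\gamma n}/M$. Thus w.h.p. no wrong codeword satisfies (7).

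The delay $t_s-\tau_s$ is a sum of a Binomial$(s,\theta)$ number of independent copies of $(X'-X)^+$. Since $s\theta\to\infty$ and $P$ is not a point mass, this delay is at least $\Delta$ w.h.p.

On that event, the bracket in (6) bounds each block's contribution to $\sum_i|A_{s+i}-c_i(J)|$. By the law of large numbers, this sum is at most $3\eta n/4$ w.h.p. Also $T_s\le\eta n/4$ w.h.p., by stationarity and transfer.

The following three inequalities therefore hold w.h.p.:

$$q_n(Y\mid c(J))\ge e^{-\gamma n}\prod_{i=s+1}^Nf(S_i),\qquad\prod_{i=s+1}^Nf(S_i)\ge e^{n(C-\gamma)}Q_n(Y),\qquad Q_n(Y)\ge e^{-\gamma n}\bar q(Y).$$

The first is Lemma 1, applied from packet $s$. The second follows from (3), stationarity, and transfer. The third follows from Markov's inequality and transfer, since $\mathbb E[\bar q(Y)/Q_n(Y)]\le1$ under $H_0$.

Together they give $q_n(Y\mid c(J))\ge e^{n(C-3\gamma)}\bar q(Y)$, so the true codeword satisfies (7). The average error probability vanishes, and some fixed public codebook does at least as well. That codebook is covert, because every codebook is.

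(*Number of Covert Nats*) We have $(\log M)/N\to(1-\psi)(C-5\gamma)$, and $\psi$ and $\gamma$ can be arbitrarily small.

*(Converse for (a))* Fix $\gamma>0$ and put $v_0=e^{N(C+\gamma)}Q_N$. By (3) and transfer,

$$\mathbb P\big(W_f(D^N\mid U)\le v_0(D^N)\big)\ge1-\epsilon_N-o(1). \tag{8}$$

Lemma 2 gives $1-\zeta-\epsilon_N-o(1)\le e^{N(C+\gamma)}/M$. Hence $\log M\le N(C+\gamma)+O(1)$.

*(Converse for (b))* Put $\xi=(1-\zeta)/4$ and $B_1=2\sigma\xi^{-3/2}\nu$. By Lemma 3, with probability at least $1-3\xi-o(1)$, at most $N/4$ indices have $t_i-\tau_i>4B_1$.

Choose $B_2$ with $\mathbb P(T_0>B_2)<1/4$. By the ergodic theorem and transfer, w.h.p. at most $N/4$ indices have $T_i>B_2$.

Put $B=4B_1+B_2$. Let $\mathcal T$ be the set of $y\in\mathbb R^N$ such that $|T_0+y_1+\dots+y_i-\tau_i|\le B$ for at least $N/2$ indices $i$. The two preceding bounds give $\mathbb P(D^N\in\mathcal T)\ge1-3\xi-o(1)$.

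Apply Lemma 2 with $v=v_0\mathbf 1_{\mathcal T}$. Using (8) and the independence of $T_0$ and $\tau^N$, we obtain

$$\xi-o(1)\le\frac{e^{N(C+\gamma)}}M\ \sup_{z\in\mathbb R^N}\mathbb P\big(|\tau_i-z_i|\le B\text{ for at least }N/2\text{ indices}\big). \tag{9}$$

The Kolmogorov–Rogozin inequality [18, Ch. III] states that a non-degenerate $P$ satisfies $\sup_x\mathbb P(|\tau_k-x|\le B)\le b_P(1+B)/\sqrt k$, where $b_P$ depends only on $P$. Take $k=\lceil256\,b_P^2(1+B)^2\rceil$, so that this bound is at most $1/16$.

On the event in (9), some residue class modulo $k$ contains at least $N/(2k)$ successful indices. A class has at most $N/k+1$ elements. By independence of increments, any $l$ specified elements of one class all succeed with probability at most $16^{1-l}$. The supremum in (9) is therefore at most

$$k\,2^{N/k+1}\,16^{1-N/(2k)}=32k\,2^{-N/k}.$$

Letting $\gamma\to0$ gives $\limsup(\log M)/N\le C-(\log2)/k$. Finally, $k$ is at most a constant times $(1+\nu)^2$, with the constant depending only on $P$, $f$, and $\zeta$. ∎

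### B. The Three-Halves Law

The converse in this subsection needs a one-sided condition on the service density:

$$e^{\Lambda x}f(x)\text{ is nondecreasing on }\mathbb R\text{ for some }\Lambda>0. \tag{10}$$

Exponential service satisfies (10) with $\Lambda=\mu$. So does every phase-type density, with $\Lambda$ the largest exit rate of a phase, because adding $\Lambda I$ to the subgenerator makes all its entries nonnegative.

Suppose $u'\le u$ coordinatewise. Replacing $u$ by $u'$ raises the $i$th argument of $f$ in $W_f$ by an amount in $[0,u_i-u_i']$. So (10) implies

$$W_f(y\mid u)\le e^{\Lambda\sum_i(u_i-u_i')}\,W_f(y\mid u'). \tag{11}$$

**Theorem 2.** Consider the model of Section II, and fix $\zeta\in(0,1)$.

(a) Suppose $P$ has a density. There are constants $a,\kappa_1>0$, depending only on $P$ and $f$, such that if $\epsilon_NN^{3/2}\to\infty$, then for all large $N$
$$N_b(\epsilon_N,\zeta)\ge\kappa_1\min\{N,\epsilon_NN^{3/2}\}.$$
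The scheme has vanishing decoding error and delays no packet by more than $a$.

(b) Suppose $P$ has variance $\sigma^2<\infty$ and (10) holds. For every $N$ and every $\epsilon<1-\zeta$, with $\xi=(1-\zeta-\epsilon)/4$,
$$N_b(\epsilon,\zeta)\le2\Lambda\sigma\xi^{-3/2}\,\epsilon N^{3/2}+\log(1/\xi).$$

Under the assumptions of both parts, if $\limsup\epsilon_N<1-\zeta$ and $\epsilon_NN^{3/2}\to\infty$, then

$$N_b(\epsilon_N,\zeta)=\Theta\big(\min\{N,\epsilon_NN^{3/2}\}\big).$$

**Proof.** *(Achievability)*

**Construction:** Let $p_0$ be the density of $P$. By (1) there is $t_*>0$ with $p_*:=\mathbb P(T_0\le t_*)>0$ and $\mathbb P(X_1>t_*)>0$. Translation is continuous in $L^1$, so for some $a>0$ the function

$$m(x)=\tfrac12\min\{p_0(x),p_0(x+a)\}\,\mathbf 1\{x>t_*\}$$

has integral $\beta>0$. Note that $m(x)+m(x-a)\le p_0(x)$.

When a gap of length $x$ ends, Alice labels it *short* with probability $m(x)/p_0(x)$, *long* with probability $m(x-a)/p_0(x)$, and *other* otherwise. The labels are i.i.d. with probabilities $\beta,\beta,1-2\beta$. A short gap is distributed as a variable $X^\circ$ with density $m/\beta$, and a long gap as $X^\circ+a$.

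Put

$$\theta=\min\Big\{\frac{\beta p_*}8,\ \epsilon_N\sqrt{\frac{\beta N}2}\Big\},\qquad\theta_i=\frac{\theta i}N.$$

Then $\theta N\to\infty$. The key is a codebook of independent bits $b_i(j)\sim\text{Bernoulli}(\theta_i)$, for $i\le N$ and $j\le M$. Write $b_i=b_i(J)$.

Alice releases packet $i$ at $t_i=\tau_i+aZ_i$, where $Z_0=0$ and:

- if $Z_{i-1}=0$, gap $i$ is short, and $b_i=1$, then $Z_i=1$;
- if $Z_{i-1}=1$ and gap $i$ is long, then $Z_i=0$;
- otherwise $Z_i=Z_{i-1}$.

This rule is causal and keeps the packets in order. The first case turns a short gap into a long one, and the second turns a long gap into a short one. Give each output gap the resulting label.

*Analysis:* (*Covertness*) Given the input labels and the codeword, the output gaps are independent, and each has the law attached to its output label. So $A^N$ arises from the output labels through the same kernel that produces $X^N$ from the input labels. By data processing, it suffices to compare the two label sequences.

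Let $o_i$ be the conditional odds of $Z_{i-1}=1$ given the first $i-1$ output labels, so that $o_1=0$. Given those labels, the joint probabilities at step $i$, multiplied by $1+o_i$, are as follows.

| Output label | $Z_i=1$ | $Z_i=0$ |
|---|---|---|
| long | $\beta\theta_i$ | $\beta$ |
| short | $\beta o_i$ | $\beta(1-\theta_i+o_i)$ |
| other | $(1-2\beta)o_i$ | $1-2\beta$ |

Put $z_i=\theta_i-o_i$. The next output label is long with probability $\beta\big(1+\frac{z_i}{1+o_i}\big)$ and short with probability $\beta\big(1-\frac{z_i}{1+o_i}\big)$. The table also gives

$$\theta_i-o_{i+1}=\begin{cases}0&\text{after a long label},\\[2pt] z_i\,\dfrac{1-\theta_i}{1-\theta_i+o_i}&\text{after a short label},\\[6pt] z_i&\text{otherwise}.\end{cases}$$

Let $R_i$ be $i$ minus the index of the last long output label before $i$, taking that index to be $0$ if there is none. Since $z_1=\theta_{i+1}-\theta_i=\theta/N$, induction gives

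$$0\le z_i\le\theta R_i/N.$$

In particular, each output label is long with conditional probability at least $\beta$. Hence $\mathbb P(R_i>l)\le(1-\beta)^l$, and $\mathbb ER_i^2\le2/\beta^2$.

The conditional relative entropy at step $i$ is at most the corresponding chi-square divergence, which is at most $2\beta z_i^2$. By the chain rule,

$$\mathcal D(P_{A^N}\|P^N)\le\sum_{i=1}^N2\beta\,\mathbb Ez_i^2\le\frac{4\theta^2}{\beta N}.$$

By Pinsker's inequality, the total variation distance is at most $\theta\sqrt{2/(\beta N)}$. This is at most $\epsilon_N$, and it tends to zero.

(*Reliability*) Let $\phi(x)=1-e^{-x}$. Bob scores message $j$ by

$$F(j)=\sum_{i=1}^N\big(b_i(j)-\theta_i\big)\phi(D_i).$$

Let $\mathcal F_i$ be generated by $T_0$ and by the gaps, labels, transmitted code bits, and service times up to index $i$. The bit $b_i$ affects $D_i$ only if $Z_{i-1}=0$ and gap $i$ is short. Therefore

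$$\mathbb E\big[(b_i-\theta_i)\phi(D_i)\mid\mathcal F_{i-1}\big]=\theta_i(1-\theta_i)\,\beta\,\mathbf 1\{Z_{i-1}=0\}\,\Gamma(T_{i-1}), \tag{12}$$

where

$$\Gamma(t)=\mathbb E\big[\phi((X^\circ+a-t)^++S)-\phi((X^\circ-t)^++S)\big]\ge0.$$

For $0\le t\le t_*$ we have $X^\circ>t$, and so $\Gamma(t)\ge\Gamma_0:=(1-e^{-a})\,\mathbb Ee^{-X^\circ-S}>0$.

We next count the indices at which (12) is large. A step with $Z_{i-1}=1$ resets $Z$ with conditional probability $\beta$, and the number of resets is at most $\sum_ib_i$. Chebyshev's inequality for martingales gives

$$\beta\sum_iZ_{i-1}\le\theta N+O_{\mathbb P}(\sqrt N).$$

So at most $(p_*/8+o_{\mathbb P}(1))N$ indices have $Z_{i-1}=1$. By the ergodic theorem and transfer, $(p_*/2+o_{\mathbb P}(1))N$ indices $i>N/2$ have $T_{i-1}\le t_*$.

Thus w.h.p. at least $p_*N/4$ indices $i>N/2$ have both $Z_{i-1}=0$ and $T_{i-1}\le t_*$. For these indices, $\theta_i(1-\theta_i)\ge\theta/4$.

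Put $\kappa_0=\beta\Gamma_0p_*/32$. The sum of (12) over $i$ is then at least $2\kappa_0\theta N$ w.h.p. The score $F(J)$ differs from this sum by a martingale with variance at most $\theta N$. Since $\theta N\to\infty$, we get $F(J)>\kappa_0\theta N$ w.h.p.

For a wrong message $j$, the bits $b_i(j)$ are independent of $D^N$. Using $e^x-1-x\le x^2$ on $[0,1]$, we get

$$\mathbb E\big[e^{xF(j)}\mid D^N\big]\le e^{x^2\theta N}\qquad\text{for }0\le x\le1.$$

Taking $x=\kappa_0/2$ gives $\mathbb P(F(j)>\kappa_0\theta N)\le e^{-\kappa_0^2\theta N/4}$.

(*Number of Covert Nats*) Let $M=\lfloor e^{\kappa_0^2\theta N/8}\rfloor$. By the union bound, the true message has the highest score w.h.p. Since $\theta N=\min\{\beta p_*N/8,\sqrt{\beta/2}\,\epsilon_NN^{3/2}\}$, part (a) follows.

*(Converse)* Put $B=2\sigma\xi^{-3/2}\epsilon N^{3/2}$ and

$$v(y)=e^{\Lambda B}\,W_f\big(y\mid(\tau_i-T_0)_{i\le N}\big).$$

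By Lemma 3 and (11), $W_f(D^N\mid U)\le v(D^N)$ with probability at least $1-3\xi-\epsilon$. Lemma 2 now gives

$$\xi=1-\zeta-3\xi-\epsilon\le e^{\Lambda B}/M,$$

which is (b). The final assertion combines (a) and (b) with the $O(N)$ converse in Theorem 1(a). That converse did not use $\epsilon_N\sqrt N\to\infty$. ∎

### C. The Value of the Capacity

In this subsection all entropies are computed under $H_0$. For exponential service, $T_0\sim e_\alpha$, where $\alpha$ is the unique root in $(0,\mu)$ of $\mathbb Ee^{-\alpha X_1}=1-\alpha/\mu$ [16, Ch. X].

**Theorem 3.** (a) In the model of Section II, $C\ge I(X_1;D_1\mid T_0)>0$.

(b) For exponential service and every $k\ge1$,
$$0\le h(D_k\mid D^{k-1})-h(S)-C\le\frac{1+\log(1+k\mu/\alpha)}k.$$

(c) For exponential service,
$$\log(\mu/\lambda)-\mathcal D(P\|e_\lambda)\le C\le\log(\mu/\lambda).$$
If the variance of $P$ and $\mathcal D(P\|e_\lambda)$ are finite, there is $\kappa_P>0$ such that $C\ge\kappa_P\log(\mu/\lambda)$ for all $\mu>\lambda$.

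**Proof.** (a) Put $\overline h_k=h(D_k\mid D^{k-1})$ and $\underline h_k=h(D_k\mid D^{k-1},T_0)$. Given $T_1$, the sequence $D_2,D_3,\dots$ is independent of $(T_0,D_1)$. Conditioning additionally on $T_1$ therefore shows that $\underline h_{k+1}\ge\underline h_k$. Hence

$$\underline h_k\le C+h(S)\le\overline h_k\qquad\text{for all }k.$$

Moreover, $\underline h_1-h(S)=I(X_1;D_1\mid T_0)$.

By (1), with positive probability $T_0$ takes a value $t$ for which $\mathbb P(X_1>t)>0$. For such $t$, the variable $V_t=(X_1-t)^+$ is not constant. Distinct shifts of $f$ are distinct laws, so $I(V_t;V_t+S)>0$. Averaging over $T_0$ proves (a).

(b) The differences $\overline h_j-\underline h_j=I(T_0;D_j\mid D^{j-1})$ are nonincreasing in $j$. Hence $k(\overline h_k-\underline h_k)\le I(T_0;D^k)$.

Let $Q_k(y\mid t)$ be the density of $D^k$ given $T_0=t$. By (11), $Q_k(y\mid t+u)\ge e^{-\mu ku}Q_k(y\mid t)$ for $u\ge0$. Integrating against the law of $T_0$ gives

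$$Q_k(y)\ge\frac{\alpha e^{-\alpha t}}{\alpha+\mu k}\,Q_k(y\mid t).$$

Thus $I(T_0;D^k)\le1+\log(1+k\mu/\alpha)$, which proves (b).

(c) The upper bound follows from $h(D_1)\le1-\log\lambda$ and $h(S)=1-\log\mu$.

By Burke's theorem [11], Poisson input with $T_0\sim e_{\mu-\lambda}$ gives i.i.d. $e_\lambda$ inter-departure times. Data processing therefore yields

$$n(1-\log\lambda)-h(D^n)=\mathcal D(Q_n\|e_\lambda^n)\le\mathcal D(e_\alpha\|e_{\mu-\lambda})+n\,\mathcal D(P\|e_\lambda).$$

Dividing by $n$ gives the lower bound, which is the bound of [3, Lemma 2].

For the last claim, put $\mu_0=\lambda e^{2\mathcal D(P\|e_\lambda)}$. If $\mu\ge\mu_0$, the lower bound gives $C\ge\frac12\log(\mu/\lambda)$.

Now let $\lambda<\mu<\mu_0$. A variable $S'\sim e_\lambda$ is distributed as $S$ plus an independent variable. Part (a), data processing, and $\alpha<\mu_0$ give

$$C\ge\alpha\int_0^\infty e^{-\mu_0t}\,I(V_t;V_t+S')\,dt.$$

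The integral is positive and does not depend on $\mu$. Inserting $e^{-x}\le1-x+x^2/2$ into the equation for $\alpha$ gives

$$\alpha\ge\frac{2(1/\lambda-1/\mu)}{\mathbb EX_1^2}\ge\frac{2\log(\mu/\lambda)}{\mu_0\,\mathbb EX_1^2},$$

which completes the proof. ∎

## V. Discussion

Theorems 1 and 3 remove the factor $1-\psi$ from (4) and replace the bracket by the optimal constant, which is positive at every stable load. Theorem 1 covers uniform, lattice, and infinite-variance gaps. For small $\epsilon$, and under its stated assumptions, Theorem 2 replaces the order $\epsilon^2N$ by the optimal order $\min\{N,\epsilon N^{3/2}\}$.

The exponent $3/2$ has a simple source. The sum of Jack's arrival times fluctuates on the scale $N^{3/2}$, so Alice can hide a total delay of order $\epsilon N^{3/2}$. Under (10), each unit of delay carries at most $\Lambda$ nats.

Some restriction on $\epsilon+\zeta$ is unavoidable. Suppose $\epsilon+\zeta>1$. With probability $\epsilon$, Alice can delay the last packet by a huge multiple of $J$, and this makes $N_b$ infinite.

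Both of our schemes hide each message separately. They also remain covert if Willie watches forever and Alice holds her delay fixed after packet $N$, because $A^N$ does not depend on Jack's later gaps.

Three questions remain open here. The capacity (2) is an entropy rate, and we give no closed form for it in general. The constants in the two halves of Theorem 2 do not match. We have also not minimized the key length.

## VI. Conclusion

We determined the covert timing capacity of non-constant renewal traffic through a stable single-server queue whose service time has finite entropy. The capacity is positive at every load. For finite-variance traffic it is attainable exactly when Willie's advantage satisfies $\epsilon\sqrt N\to\infty$. If the traffic also has a density and the service law satisfies (10), the throughput for $N^{-3/2}\ll\epsilon\lesssim N^{-1/2}$ is of order $\epsilon N^{3/2}$.

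## References

[1] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[2] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Covert communications on Poisson packet channels," *Proc. Allerton Conf.*, 2015.

[3] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Covert communications on renewal packet channels," *Proc. Allerton Conf.*, 2016; arXiv:1610.00368.

[4] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Fundamental limits of covert packet insertion," arXiv:1903.11640.

[5] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Fundamental limits of invisible flow fingerprinting," arXiv:1809.08514.

[6] P. Mukherjee and S. Ulukus, "Covert bits through queues," arXiv:1608.04727.

[7] V. Anantharam and S. Verdú, "Bits through queues," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

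[8] B. Ryabko and D. Ryabko, "Constructing perfect steganographic systems," arXiv:0809.1593.

[9] Y. Wang and P. Moulin, "Perfectly secure steganography: Capacity, error exponents, and code constructions," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[10] I. Ezzeddine and P. Moulin, "Achievable rates for queue-based timing stegocodes," *Proc. IEEE Inf. Theory Workshop*, 2009.

[11] P. J. Burke, "The output of a queuing system," *Oper. Res.*, vol. 4, 1956.

[12] D. R. McDonald, "On local limit theorem for integer-valued random variables," *Theory Probab. Appl.*, vol. 24, 1980.

[13] R. Sundaresan and S. Verdú, "Robust decoding for timing channels," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[14] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[15] J. J. Birch, "Approximations for the entropy for functions of Markov chains," *Ann. Math. Statist.*, vol. 33, 1962.

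[16] S. Asmussen, *Applied Probability and Queues*, 2nd ed. Springer, 2003.

[17] A. R. Barron, "The strong ergodic theorem for densities: Generalized Shannon–McMillan–Breiman theorem," *Ann. Probab.*, vol. 13, 1985.

[18] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.

[19] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, 1997.

## Appendix

**Proof of (5).** Let $g_0(x)=\frac12e^{-|x|}$. Then $\mathcal D(f\|g_0)=-h(S)+\log2+1/\mu$ is finite. The Donsker–Varadhan formula [19, Sec. 1.4] states that

$$\mathcal D(f\|g_0)=\sup_\varphi\Big\{\mathbb E\varphi(S)-\log\int e^\varphi g_0\Big\},$$

where $\varphi$ ranges over bounded continuous functions. Each such function is a uniformly bounded pointwise limit of Lipschitz functions. So some bounded Lipschitz $\varphi$ comes within $\gamma/5$ of the supremum.

Put $g=e^\varphi g_0/\int e^\varphi g_0$. Then $\log g$ is Lipschitz, and

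$$\mathbb E\log g(S)\ge\mathcal D(f\|g_0)-\gamma/5+\mathbb E\log g_0(S)=\mathbb E\log f(S)-\gamma/5.$$

**Proof of (6).** Take an independent second block with order statistics $X'_{(j)}$. Let $F_L$ and $F_L'$ be the empirical distribution functions of the two blocks. By Jensen's inequality,

$$\frac1L\,\mathbb E\sum_j|X_{(j)}-m_j|\le\frac1L\,\mathbb E\sum_j|X_{(j)}-X'_{(j)}|=\int_0^\infty\mathbb E|F_L(x)-F_L'(x)|\,dx.$$

The integrand is at most $\min\{L^{-1/2},2\,\mathbb P(X_1>x)\}$. Since $P$ has finite mean, dominated convergence shows that the integral tends to zero as $L\to\infty$. Choose $L$ so that it is at most $\eta/4$.

For this $L$, the variable $\Sigma$ is integrable. So the second term in (6) has mean at most $\eta L/4$ once $\Delta$ is large enough.
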